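# Cancelling the Run: A Simpler Proof That Noisy Data Can Have Infinitely Many Causal States

Claude

*Autonomous unpublished manuscript*

## Abstract

Henter and Kleijn (2013) gave an algebraic criterion under which a finite hidden Markov model has infinitely many causal states, and so cannot be learned by the CSSR algorithm. This paper proves their criterion by finding two proportional vectors of word probabilities and cancelling a common matrix factor. The proof does not follow belief states or compare the growth of their coordinates. It also shows that the positivity hypothesis on emissions can be deleted. For aperiodic models, the same calculation turns the criterion into an exact test that needs no eigendecomposition. A short proof of the companion theorem, on recovering causal structure from corrupted data, is included.

*Keywords:* causal states, hidden Markov model, CSSR, learnability, weighted automata

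## 1. Introduction

A source with a short description need not be easy to predict. A hidden Markov model (HMM) may have only two states, while an optimal predictor of its output has to distinguish infinitely many kinds of past. These kinds of past are the *causal states*. Their number matters in practice, because causal-state splitting reconstruction (CSSR; Shalizi and Shalizi, 2004) presupposes that it is finite.

The main theorem of Henter and Kleijn (2013), their Theorem 1, is a sufficient condition for an HMM to have infinitely many causal states. Their proof follows the observer's belief along a run of one symbol. It identifies directions of belief vectors with predictions, checks that the run can occur, and separates the directions by monotone ratios of eigenbasis coordinates.

This paper first gives a simpler proof of that theorem. It keeps their idea of repeating one symbol, and lets the injectivity of a single matrix product do the work of those three steps. One hypothesis becomes unnecessary, and eigenvalues appear only in the last line.

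Second, the paper shortens the proof of their Theorem 2, which says that the robust causal states (RCS) algorithm recovers the structure underneath mild noise. The two proofs are independent.

Section 2 supplies definitions. Section 3 proves the criterion and derives the exact test, and Section 4 treats RCS. An example follows in Section 5, earlier work in Section 6, and conclusions in Section 7.

## 2. Background

### 2.1. Causal-state systems

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process over an alphabet $\mathcal A$ of size $k<\infty$. Call an event a *past event* if it is determined by $X_{-\infty}^0$.

The process has $M<\infty$ causal states if the conditional law of $X_1^\infty$ given $X_{-\infty}^0$ almost surely takes one of $M$ values, each with positive probability. The causal states are the past events on which these values are taken. Write $z_1,\dots,z_M\in\mathbb R^k$ for their next-symbol distributions. If no such $M$ exists, the process has infinitely many causal states. Ignoring null sets of histories in this way only strengthens a conclusion of infinitude.

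For a past event $E$ of positive probability and a word $w$ of length $m\ge0$, define

$$y_E(w)=\big(\mathbb P(X_1^{m+1}=wa\mid E)\big)_{a\in\mathcal A}\in\mathbb R^k .$$

Only one property of a finite causal-state system will be needed:

$$\text{if $E$ is a causal state, then $y_E(w)$ is a nonnegative multiple of some $z_j$.}\tag{1}$$

This is a form of the standard fact that a causal state and a word determine the next causal state (Shalizi and Crutchfield, 2001; Travers and Crutchfield, 2011).

To verify it, assume $y_E(w)\ne0$, so that $E'=E\cap\{X_1^m=w\}$ has positive probability. Each subevent of $E'$ determined by $X_{-\infty}^m$ equals $F\cap\{X_1^m=w\}$ for a past event $F\subseteq E$. Since $E$ is a causal state, $y_F(w)=y_E(w)$ whenever $\mathbb P(F)>0$. So, almost surely on $E'$, the law of $X_{m+1}$ given $X_{-\infty}^m$ is $y_E(w)$ normalized. By stationarity this law is one of the $z_j$.

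### 2.2. CSSR

This subsection is used only in Section 4. Fix a memory length $L$. Let $\Sigma_X^L$ be the set of positive-probability words of length at most $L$, and let $p_u$ be the distribution of the symbol following $u$. The *precausal classes* partition $\Sigma_X^L$ according to the value of $p_u$.

From data, CSSR estimates $p_u$ by the frequency vector $\widehat p_u$. A *working state* $V$ is a set of suffixes. Its estimate $\widehat p_V$ is a weighted mean of its members' estimates, and its sample size is the sum of theirs. There are two stages.

1. **Homogenization.** Start with one working state holding the empty word, and take the observed suffixes in order of length, up to $L$. Each joins a working state from which a statistical test fails to separate it. If there is none, it starts a new one.
2. **Determinization.** Split states until transitions are deterministic, removing transient states before and after. This stage depends only on the partition from stage 1 and on which words of length at most $L+1$ occur.

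The process is *CSSR-learnable* if it has finitely many causal states, each identified almost surely by some suffix of length at most a constant $L_0$. For $L\ge L_0$, its *causal-state suffix clustering* is what CSSR returns from exact statistics, namely stage 2 applied to the precausal classes and $\Sigma_X^{L+1}$. That this clustering represents the causal states is the noise-free theory of Shalizi et al. (2002), which Henter and Kleijn also take as given.

## 3. Processes that CSSR cannot learn

### 3.1. The non-learnability criterion

Let $(S_t)$ be a stationary Markov chain on $n$ states whose transition matrix $A$ has rank $r$. Given the chain, symbols are emitted independently with probabilities $b_{ia}=\mathbb P(X_t=a\mid S_t=i)$. Put $B=(b_{ia})$ and $D_a=\operatorname{diag}(b_{\cdot a})$.

Let the columns of $G_r$ and $G_0$ be bases of the row space and the null space of $A^T$. Let $H_r$ and $H_0$ be the matching blocks of rows of $[G_r\ G_0]^{-1}$. Since $G_rH_r+G_0H_0=I$ and $A^TG_0=0$,

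$$A^T=A^TG_rH_r.\tag{2}$$

Define $W=B^TA^TG_r$ and the *forward matrices* $C_a=H_rD_aA^TG_r$.

For a past event $E$ of positive probability, let $\pi_E$ be the law of $S_0$ given $E$, and put $v_E=H_r\pi_E$. Summing over hidden paths, and then substituting (2) for every $A^T$, gives

$$y_E(w)=B^TA^T(D_{w_m}A^T)\cdots(D_{w_1}A^T)\,\pi_E=WC_{w_m}\cdots C_{w_1}v_E.\tag{3}$$

**Theorem 1** (Henter and Kleijn, 2013). *Suppose that $\operatorname{rank}W=r$ and that a nonempty set $\mathcal A_{\rm sub}\subseteq\mathcal A$ has the following properties.*

1. *Every $\sigma\in\mathcal A_{\rm sub}$ has $b_{i\sigma}>0$ for all $i$.*
2. *For every $\sigma\in\mathcal A_{\rm sub}$, the matrix $C_\sigma$ is nonsingular, with eigendecomposition $Q_\sigma\Lambda_\sigma Q_\sigma^{-1}$.*
3. *For every nonzero $v\in\mathbb C^r$, some $\sigma\in\mathcal A_{\rm sub}$ is such that $q=Q_\sigma^{-1}v$ has nonzero entries $q_i,q_j$ with $|(\Lambda_\sigma)_{ii}|\ne|(\Lambda_\sigma)_{jj}|$.*

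*Then $X$ has infinitely many causal states.*

The proof uses neither item 1 nor the ergodicity assumed in the original.

*Proof.* Suppose there are $M<\infty$ causal states. Fix one of them, $E$, and put $v=v_E$. By (3), $Wv$ is a probability vector, so $v\neq0$. Take $\sigma$ from item 3 and write $C=C_\sigma$.

Every matrix $WC^m$ is injective, so the vectors $y_E(\sigma^m)=WC^mv$ are nonzero. By (1), two of them are positive multiples of the same $z_j$. Thus $WC^{m+\ell}v=c\,WC^mv$ for some $m\geq 0$, $\ell\ge1$ and $c>0$. Cancelling $WC^m$ leaves

$$C^\ell v=c\,v.\tag{4}$$

Hence $(\Lambda_\sigma)_{ii}^{\,\ell}=c$ whenever $q_i\ne0$. These eigenvalues all have modulus $c^{1/\ell}$, contrary to item 3. □

A nonsingular matrix need not be diagonalizable, so the decomposition in item 2 has been read as part of the hypothesis. The proof also covers the reading in which $\Lambda_\sigma$ is an upper triangular Jordan form. In each block where $q$ is nonzero, evaluate $\Lambda_\sigma^\ell q=cq$ at the last nonzero coordinate of $q$. This gives $\lambda^\ell=c$ for the eigenvalue $\lambda$ of that block.

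### 3.2. What has been removed

Together with the derivations of (1) and (3), the above is the whole proof. It shares with the original the forward matrices, the repeated symbol, and a count against $M$. Compared with the argument printed by Henter and Kleijn, which defers further details to a supplement, it saves three steps.

- **Matching beliefs with predictions.** The original propagates a belief conditioned on an infinite history, and establishes a one-to-one correspondence between its possible directions and predictions. Here the hidden state is conditioned once, on an event of positive probability. Everything counted afterwards is a vector of word probabilities.
- **Showing that the run can occur.** The original needs item 1 for this. Here $y_E(\sigma^m)\ne0$ comes from the same injectivity that permits the cancellation.
- **Separating the orbit.** The original shows that all vectors along the run are pairwise non-collinear, by following ratios of absolute values of eigenbasis coordinates. Here one coincidence is cancelled, with no ratios or monotonicity.

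The derivation of (4) uses only $\operatorname{rank}W=r$ and the nonsingularity of $C$. So, under the rank condition, *if there are finitely many causal states, then each of their vectors $v_E$ is an eigenvector of some power of each nonsingular forward matrix.* Item 3 is one way of ruling this out.

### 3.3. Checking non-learnability

Item 3 quantifies over all of $\mathbb C^r$, and Henter and Kleijn check a stronger condition by computing eigenvectors. For aperiodic chains, (4) gives an easier test that is also exact. This consequence is not needed for Theorem 1.

A nonnegative square matrix is *primitive* if one of its powers is entrywise positive. By the Perron–Frobenius theorem, such a matrix has exactly one eigenvector that is a probability vector, called its Perron vector (Seneta, 1981).

**Corollary.** *Suppose that $A$ is primitive, $\operatorname{rank}W=r$, and one symbol $\sigma$ has $b_{\cdot\sigma}>0$ and $C_\sigma$ nonsingular. If $X_1$ and $X_2$ are independent, then $X$ is i.i.d. and has one causal state. Otherwise it has infinitely many.*

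*Proof.* Suppose $X_1$ and $X_2$ are independent, and let $E$ be the whole sample space. By (3), $WC_av_E=\mathbb P(X_1=a)\,Wv_E$ for every $a$. Cancelling $W$ gives $C_av_E=\mathbb P(X_1=a)\,v_E$. By (3) again, all word probabilities factorize, so $X$ is i.i.d.

It remains to show that finitely many causal states force independence. The matrix $K=A^TD_\sigma$ has the same zero entries as $A^T$, so it is primitive. By (2), $KA^TG_r=A^TG_rC_\sigma$. For a causal state $E$, the law of $S_1$ given $E$ is $\mu=A^T\pi_E=A^TG_rv_E$, and (4) yields $K^\ell\mu=c\mu$.

Thus $\mu$ is the Perron vector of $K^\ell$, which is also that of $K$. All causal states therefore have the same next-symbol distribution $B^T\mu$. Hence $X_1$ is independent of the past, and by stationarity $X_2$ is independent of $X_1$. □

## 4. Robust causal states

### 4.1. The robust test

RCS is CSSR with the sample sizes in its test capped at a constant $n_{\max}$. Once both sample sizes reach the cap, the test separates a suffix $u$ from a working state $V$ exactly when

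$$d_{\rm m}(\widehat p_u,\widehat p_V)>F_{\rm sig}(\alpha).$$

Here $d_{\rm m}$ is a continuous metric on the probability simplex, convex in each argument. The function $F_{\rm sig}$ is monotone and continuous on $[0,1]$, and its range contains that of $d_{\rm m}$.

Let $d_{\min}$ be the least distance between distinct vectors $p_u$, $u\in\Sigma_X^L$, with $d_{\min}=\infty$ if they all coincide. A stationary ergodic process $Y$, with next-symbol distributions $\widetilde p_u$, is a *distinguishable corruption* of $X$ if $\Sigma_Y^{L+1}=\Sigma_X^{L+1}$ and, for some $\widetilde d$,

$$d_{\rm m}(\widetilde p_u,p_u)\le\widetilde d<d_{\min}/4\qquad\text{for all }u\in\Sigma_X^L .$$

### 4.2. Recovering the clean structure

**Theorem 2** (Henter and Kleijn, 2013). *Let $X$ be stationary, ergodic and CSSR-learnable, let $L\ge L_0$, and let $Y$ be a distinguishable corruption of $X$. For every $\alpha$ in some nonempty interval $I_{\rm sig}$, the output of RCS on $Y_1^N$ converges in probability to the causal-state suffix clustering of $X$.*

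The proof shows that, almost surely, the output is correct for all large $N$.

*Proof.* If there is only one precausal class, take $I_{\rm sig}=\{\alpha:F_{\rm sig}(\alpha)\ge\max d_{\rm m}\}$, and call the whole simplex the *region* of that class.

Otherwise take $I_{\rm sig}=F_{\rm sig}^{-1}\big((2\widetilde d,\,d_{\min}-2\widetilde d)\big)$. For $\alpha\in I_{\rm sig}$, put $\theta=F_{\rm sig}(\alpha)$ and $\rho=\frac12\min(\theta,d_{\min}-\theta)>\widetilde d$. Let the region of a class be the open $d_{\rm m}$-ball of radius $\rho$ about its distribution. Points in one ball are less than $2\rho\le\theta$ apart, and points in different balls are more than $d_{\min}-2\rho\ge\theta$ apart.

In both cases $I_{\rm sig}$ is a nonempty interval, by the assumptions on $F_{\rm sig}$. The regions are convex and open in the simplex, and each $\widetilde p_u$ lies in the region of its class. The capped test separates two points of these regions exactly when they lie in different ones.

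By the ergodic theorem, almost surely the following hold for all large $N$:

- the observed words of length at most $L+1$ are exactly $\Sigma_X^{L+1}$;
- every suffix has sample size at least $n_{\max}$;
- every $\widehat p_u$ lies in the region of its class.

By convexity, a working state contained in one class then has its estimate in that class's region. So the test separates $u$ from it exactly when $u$ belongs to another class. By induction over the suffixes, homogenization returns the precausal classes. Stage 2 therefore receives the same input as it does from the exact statistics of $X$. □

The threshold interval and the use of convexity are Henter and Kleijn's. The saving here is smaller than for Theorem 1. Fixing convex regions in advance removes the need for limiting distributions or error terms for working states.

## 5. An example

The flip process is the binary Markov chain that changes symbol with probability $p_f$. Replace each symbol independently, with probability $\epsilon$, by a uniformly random one. With the clean symbol as hidden state, the result is the HMM

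$$A=\begin{bmatrix}1-p_f&p_f\\p_f&1-p_f\end{bmatrix},\qquad B=\begin{bmatrix}1-\epsilon/2&\epsilon/2\\\epsilon/2&1-\epsilon/2\end{bmatrix}.$$

Let $0<\epsilon<1$ and $0<p_f<1$, with $p_f\ne\frac12$. Both matrices are positive, and their determinants $1-2p_f$ and $1-\epsilon$ are nonzero. The corollary therefore applies with $G_r=H_r=I$. When the symbols are coded as $\pm1$, consecutive observations have covariance $(1-\epsilon)^2(1-2p_f)\ne0$, so there are infinitely many causal states.

Henter and Kleijn reach this conclusion through an eigenvector calculation in their Appendix C.

## 6. Related approaches

The closest earlier work is Henter and Kleijn (2013), to whom both theorems are due. I know of no other proof of either. Formula (3) is the usual matrix expression for HMM word probabilities (Rabiner, 1989), written in the style of observable operator models (Jaeger, 2000).

The step from (1) to two proportional vectors is a pumping argument familiar from weighted automata. In a deterministic automaton, going round a cycle multiplies the weights of all continuations by one common factor. Kostolányi (2022) characterizes determinizability over a one-letter alphabet through characteristic polynomials. Jecker et al. (2024) use pumping conditions for polynomially ambiguous automata, and Guttenberg et al. (2026) do so for all weighted automata over the rationals. Section 3 borrows only the elementary idea behind the necessity of such conditions, and uses none of these results.

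The study of the beliefs generated by an HMM goes back to Blackwell (1957). For a binary chain seen through a binary symmetric channel, Han and Marcus (2007) obtain much finer information than Section 5 does: under their nondegeneracy assumptions, the stationary law of the belief is supported on a Cantor set or an interval. Jurgens and Crutchfield (2021) study the dimension of infinite sets of predictive states.

## 7. Conclusions

Under the rank condition, a finite causal-state system forces each of its state vectors to be an eigenvector of a power of each nonsingular forward matrix. This follows from one cancellation, and it gives the Henter–Kleijn criterion at full strength without the positivity hypothesis.

If positivity is kept and the hidden chain is irreducible and aperiodic, the spectral hypothesis can be replaced by dependence between two consecutive symbols. That condition is necessary as well as sufficient.
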